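# Limits of Scenario Approximation for Uncertain Minimax Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the expected maximum in time of a convex cost along a linear control system with an uncertain parameter in $[0,1]^d$, $d\ge2$. We ask how well it can be approximated, uniformly in the control, by a weighted sum over $M$ scenarios. Scenarios and weights may be tailored to the problem, and the weights may be negative, with absolute sum at most $M$. If the data are $C^2$ in the parameter and Lipschitz in time, and the law has a bounded density, the error $O(M^{-1/2-1/d}\log M)$ is attainable. For $d\ge3$ we prove that no larger exponent is valid over this class. For a scalar integrator with affine uncertainty and quadratic cost, the optimal error under the worst bounded density is $M^{-1/2-(1+2^{-d})/d}$, up to logarithmic factors. The lower bounds hold for suitably constructed continuous densities with values in $[1/2,3/2]$.

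**Keywords** Minimax control problems · Scenario approximation · Lower bounds · Stratified sampling · Metric entropy

**Mathematics Subject Classification (2020)** 49K35 · 49M25 · 65D32 · 90C15

## 1 Introduction

This work concerns the minimization of the expected peak of a convex cost along a linear system with uncertain parameters. Aragone, Gianatti, Lotito and Parente [2] replace the expectation by an average over $M$ independent scenarios and prove epi-convergence. They obtain no rate in $M$ [2, Remark 18], and they point to large samples as a practical obstacle. Our aim is to find how much can be gained by choosing the scenarios and their weights in the best possible way.

For terminal costs, the sample average approximation was shown to be consistent in [16], and the rate $M^{-1/2}$ was established in [3, 10, 15]. These results concern independent samples. In a different model, with a terminal cost that is merely Lipschitz, [11] gives a lower bound valid for all noise laws with $M$ atoms.

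The closest results on optimally chosen scenarios come from the approximation of zonoids by zonotopes. For integrands $|a+\langle p,\omega\rangle|$ in $d$ variables, the optimal uniform error has order $M^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [8], and the upper bound, valid for every law, to Matoušek [14] and Siegel [18]. Li, Lin and Woodruff [13] extended the lower bound to arbitrary data structures by a counting argument.

Those integrands have a single flat kink. With a maximum over time, the control can bend the kink in many places independently. We show that this costs a power of $M$, and we find the power. Let $e_M$ be the least uniform error of a rule with $M$ scenarios (Definition 5).

- For data of class $C^2$ in the parameter and Lipschitz in time, and a bounded density, $e_M=O(M^{-1/2-1/d}\log M)$ (Theorem 8). If $d\ge3$, then for each $\eta>0$ one such problem has $e_M\ge cM^{-1/2-1/d-\eta}$ for all $M$ (Theorem 17).
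- Let $\dot y=u_1+z_1u_2+\dots+z_{d-1}u_d$, with uncertain $z$ and $y(0)$, and cost $\mathbb E\max_t y^2$. Over bounded densities, the optimal exponent is exactly
$$\frac12+\frac{1+2^{-d}}{d}$$
(Theorem 14). For positive rules chosen from the law alone, the lower bound passes to the optimal values and optimal controls of related affine problems (Corollary 16).

The densities in the lower bounds are obtained by a random construction. We claim no new lower bound for the uniform law.

Several ideas are borrowed. Random rules that preserve the barycenters of small cells go back to [7, 14]. The lower bounds combine the independent caps of Schmidt [17], Fourier averaging in the manner of Beck [5], and counting in the spirit of [13]. The auxiliary Lemma 13 adapts Dudley's projection method [9] and the primal–dual volume estimates of polytope approximation [4].

Section 2 collects the tools, and Section 3 states the problems and assumptions. Sections 4 and 5 contain the general upper and lower bounds. In Section 6 we apply them to two examples.

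## 2 Preliminaries

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on the problem data, and $|\cdot|$ for the Euclidean norm. The symbols $\Pr$ and $\mathbb E$ refer to auxiliary randomness.

**Definition 1** For a family $\mathcal F$ of bounded functions, $\mathcal N(\mathcal F,\varepsilon)$ is the least number of balls of radius $\varepsilon$ in the supremum norm, centered in $\mathcal F$, that cover $\mathcal F$.

Allowing arbitrary centers changes the radius by a factor of at most 2.

**Theorem 2** [12] *For every convex body $K\subset\mathbb R^n$ there are a point $z_*$ and an ellipsoid $\mathcal E$ centered at the origin such that $z_*+\mathcal E\subset K\subset z_*+n\mathcal E$.*

**Theorem 3** [1], [6, Chapters 2 and 5] *Let $g$ be a standard Gaussian vector in $\mathbb R^N$.*

1. *For finite $V\subset\mathbb R^N$, $\ \mathbb E\max_{v\in V}|\langle g,v\rangle|\le\max_{v\in V}|v|\sqrt{2\log(2\#V)}$. The same holds for a vector of independent random signs.*
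2. *If $Y$ is a seminorm with $Y\le\sigma|\cdot|$, then for every $g_0\in\mathbb R^N$,*
$$\Pr\big(Y(g-g_0)\le\tfrac12\mathbb EY(g)\big)\le\exp\big(-(\mathbb EY(g))^2/(8\sigma^2)\big).$$

The second part is Anderson's inequality followed by Gaussian concentration.

## 3 Minimax Optimal Control Problems

### 3.1 The Uncertain Problem

Let $d\ge2$, let $\mathbb P$ be a probability measure on $\Omega=[0,1]^d$, and let $\mathcal U$ be the set of measurable maps from $[0,T]$ to a compact convex set $U\subset\mathbb R^m$. The state $y_u(t,\omega)\in\mathbb R^r$ solves
$$\dot y=A(t,\omega)y+B(t,\omega)u+C(t,\omega),\qquad y(0,\omega)=\phi(\omega).$$
As in [2], the problem is
$$\min_{u\in\mathcal U}J(u),\qquad J(u)=\int F(u,\omega)\,d\mathbb P(\omega),\qquad F(u,\omega)=\max_{t\in[0,T]}f(y_u(t,\omega),\omega).\tag{P}$$
We make the following assumptions.

**(A.1)** The functions $A,B,C,\phi$ and their first and second derivatives in $\omega$ are jointly continuous. Moreover, $A,B,C$ are Lipschitz in $t$, uniformly in $\omega$.

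**(A.2)** The function $f$ is convex and $C^1$ in $y$. It is either independent of $\omega$ or of class $C^2$ on $\mathbb R^r\times\Omega$.

**(A.3)** The law $\mathbb P$ has a bounded density.

We set $\mathcal F=\{F(u,\cdot):u\in\mathcal U\}$. The last estimate below is a version of the stability bound in [10].

**Lemma 4** *Under (A.1) and (A.2) there is $L$ such that every $F\in\mathcal F$ is bounded by $L$ and $L$-Lipschitz, and $F+L|\cdot|^2$ is convex. In addition,*
$$\|F(u,\cdot)-F(v,\cdot)\|_\infty\le L\max_t\Big|\int_0^t(u-v)\Big|.\tag{1}$$

*Proof* Differentiating the state equation and applying Grönwall's lemma, we see that $y_u(t,\cdot)$ is bounded in $C^2(\Omega)$, uniformly in $u$ and $t$. If $f$ is $C^2$, then $F(u,\cdot)$ is a maximum of functions uniformly bounded in $C^2$. If $f$ does not depend on $\omega$, the same follows from
$$f(y)=\max_{y'}\{f(y')+\langle\nabla f(y'),y-y'\rangle\},$$
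where $y'$ ranges over a closed ball containing all states. This proves the first assertion.

For $\chi(t)=\int_0^t(u-v)$ we have $\int_0^tB(u-v)=B(t)\chi(t)-\int_0^t\dot B\chi$. Grönwall's lemma then gives (1). □

### 3.2 Scenario Approximation

**Definition 5** A *rule with $M$ scenarios* is a signed measure $\nu$ that puts weights $w_i\in\mathbb R$ at points $\omega_1,\dots,\omega_M\in\Omega$, with $\sum|w_i|\le M$. It is *positive* if it is a probability measure. We set
$$J_\nu(u)=\sum_{i=1}^Mw_iF(u,\omega_i),\qquad e(\nu)=\sup_{u\in\mathcal U}|J(u)-J_\nu(u)|,\qquad e_M=\inf_\nu e(\nu).$$

The optimal values of $J$ and $J_\nu$ differ by at most $e(\nu)$, and minimizers of $J_\nu$ are $2e(\nu)$-optimal for (P). Both our upper and lower bounds have exponents of the form
$$\alpha(\theta)=\frac12+\frac{3-\theta}{2d},\qquad0\le\theta\le1.$$

### 3.3 A Family of Scalar Problems

From now on $n=d-1$. Write $\omega=(x,z)\in[0,1]\times[0,1]^n$. Let $b:[0,1]^n\to\mathbb R^m$ be a $C^2$ map whose first $d$ components are $(1,z)$. We consider (P) with
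$$\dot y=\langle b(z),u\rangle,\quad y(0)=x,\quad f(y)=y^2,\quad U=\{|u|\le1\},\quad T=20.\tag{P$_b$}$$
This problem satisfies (A.1), (A.2) and the hypotheses of [2]. With $\gamma(t)=\int_0^tu$, we have
$$\sqrt{F(u,\omega)}=\max\Big\{x+\max_t\langle\gamma(t),b(z)\rangle,\ -x+\max_t\langle-\gamma(t),b(z)\rangle\Big\}.\tag{2}$$

## 4 Upper Bounds

Divide $\Omega$ into $\delta^{-d}$ cubes $Q$ of side $\delta$, where $1/\delta\in\mathbb N$. Let $\|F\|_Q$ be the uniform distance on $Q$ from $F$ to the affine functions.

**Lemma 6** *Under (A.1) and (A.2), every $F\in\mathcal F$ satisfies $\|F\|_Q\lesssim\delta$ and $\sum_Q\|F\|_Q\lesssim\delta^{2-d}$.*

*Proof* The first bound holds because $F$ is Lipschitz. Extend $G=F+L|\cdot|^2$ to a convex Lipschitz function on $\mathbb R^d$. A cube $Q$ with center $c$ lies in the convex hull of the points $c\pm d\delta e_j$. Subtracting a supporting affine function at $c$, we obtain
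$$\|G\|_Q\le\sum_{j=1}^d\big[G(c+d\delta e_j)-2G(c)+G(c-d\delta e_j)\big].$$
Along a row of cubes in direction $e_j$, the $j$-th terms telescope to at most $2d$ first differences, each $O(\delta)$. There are $\delta^{1-d}$ such rows. The quadratic term contributes $O(\delta^2)$ per cube. □

**Proposition 7** *Assume (A.1)–(A.3). Suppose that $\log\mathcal N(\mathcal F,\varepsilon)\lesssim\varepsilon^{-\theta}|\log\varepsilon|^\kappa$ for $\varepsilon\le1/2$, where $\theta\in[0,1]$ and $\kappa\ge0$. Then for each $M\ge2$ some positive rule with $M$ scenarios satisfies*
$$e(\nu)\lesssim M^{-\alpha(\theta)}(\log M)^{1+\kappa/2}.$$

*Proof* We may assume that $M$ is large. Take $1/\delta=\lfloor(M/(d+1))^{1/d}\rfloor$. For each cube of positive mass, replace $\mathbb P(\cdot\,|Q)$ by a finitely supported law $P_Q$ on $Q$, moving mass by at most $\delta^{d+2}$. This changes $J$ by $O(\delta^{d+2})$.

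The probability vectors on the support of $P_Q$ with the same barycenter as $P_Q$ form a polytope given by $d+1$ equality constraints. Its vertices have at most $d+1$ nonzero entries. Choose independent random vertices $\nu_Q$ with $\mathbb E\nu_Q=P_Q$. Then $\nu=\sum_Q\mathbb P(Q)\nu_Q$ is a positive rule with at most $M$ scenarios.

Let $\nu_Q'$ be independent copies, and let $\xi=(\xi_Q)$ be independent random signs. By symmetrization,
$$\mathbb Ee(\nu)\lesssim\delta^{d+2}+\mathbb E\sup_{F\in\mathcal F}|\langle\xi,v(F)\rangle|,\qquad v_Q(F)=\mathbb P(Q)\int F\,d(\nu_Q-\nu'_Q).$$
The measure $\nu_Q-\nu_Q'$ annihilates affine functions, and $\mathbb P(Q)\lesssim\delta^d$. Lemma 6 therefore gives $\|v(F)\|_1\lesssim\delta^2$ and $\|v(F)\|_\infty\lesssim\delta^{d+1}$. Since $|v|^2\le\|v\|_1\|v\|_\infty$, all $F,F'\in\mathcal F$ satisfy
$$|v(F)|^2\lesssim\delta^{d+3},\qquad|v(F)-v(F')|^2\lesssim\delta^{d+2}\|F-F'\|_\infty.\tag{3}$$

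Let $\varepsilon_i=2^{-i}\delta$, and let $I\lesssim\log M$ be the first index with $\varepsilon_I\le\delta^{d+2}$. Denote by $F_i$ a point nearest to $F$ in a minimal $\varepsilon_i$-net. Write
$$v(F)=v(F_0)+\sum_{i=1}^I\big(v(F_i)-v(F_{i-1})\big)+\big(v(F)-v(F_I)\big).$$
The last term has $\ell^1$ norm at most $2\varepsilon_I$. The $i$-th difference takes at most $\mathcal N(\mathcal F,\varepsilon_i)^2$ values. Conditioning on all $\nu_Q,\nu'_Q$ and using (3) and Theorem 3(1), we get
$$\mathbb Ee(\nu)\lesssim\delta^{d+2}+\sum_{i=0}^I\big(\delta^{d+2}\varepsilon_i^{1-\theta}|\log\varepsilon_i|^\kappa\big)^{1/2}\lesssim\delta^{(d+3-\theta)/2}(\log M)^{1+\kappa/2}.\qquad\square$$

**Theorem 8** *Under (A.1)–(A.3), for each $M\ge2$ some positive rule with $M$ scenarios satisfies $e(\nu)\lesssim M^{-1/2-1/d}\log M$.*

*Proof* The primitives of controls are uniformly Lipschitz and vanish at $0$. Rounding them to $\varepsilon\mathbb Z^m$ on a time grid of step $\varepsilon$ leaves boundedly many choices per step. By (1), $\log\mathcal N(\mathcal F,\varepsilon)\lesssim1/\varepsilon$, so Proposition 7 applies with $\theta=1$ and $\kappa=0$. □

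## 5 Lower Bounds

In this section we work with (P$_b$). The next definition counts the peaks that one control can adjust independently.

**Definition 9** A *$\delta$-separated family* of size $k$ and volume $v$ consists of vectors $p_1,\dots,p_k\in\mathbb R^m$ and sets $E_1,\dots,E_k\subset[0,1]^n$ such that:

1. $k\delta\le1$, the polygonal line $0,p_1,\dots,p_k$ has length at most 1, and $|\langle p_i,b\rangle|\le1$ on $[0,1]^n$;
2. $\langle p_i-p_j,b\rangle\ge\delta$ on $E_i$ whenever $j\ne i$;
3. each $E_i$ is a union of the same number $N_0\ge1$ of axis-parallel cubes of side $\delta$ with disjoint interiors, and $v=kN_0\delta^n$.

By the second condition the sets $E_i$ are disjoint. In the next two lemmas we fix such a family, with $\delta=2^{-l}$ and $l\ge3$. Let $\mathcal T$ be the set of affine functions
$$\tau(z)=\tau_0+\langle\tau',z\rangle,\qquad(\tau_0,\tau')\in[\tfrac14,\tfrac12]\times[0,\tfrac1{4n}]^n.$$
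They take values in $[1/4,3/4]$.

**Lemma 10** *For $S\subset\{1,\dots,k\}$ and $\tau\in\mathcal T$ there is a function $\Phi_{S,\tau}$ on $\Omega$ such that*
$$\Phi_{S,\tau}(x,z)=\mathbf 1_S(i)\,\big(\delta-2|x-\tau(z)|\big)_+\qquad\text{for }z\in E_i.$$
*It is a linear combination of functions $F(u,\cdot)$, and also of functions $\sqrt{F(u,\cdot)}$, in each case with coefficients of absolute sum at most 4.*

*Proof* Identify affine functions of $z$ with their coefficient vectors in $\mathbb R^m$, so that $e_1$ is the constant 1. Let $p_i^S=p_i$ for $i\in S$, and $p_i^S=p_i-\delta e_1$ otherwise. Put $H_S=\max_i\langle p_i^S,b\rangle$. On $E_i$ we have $H_S=H_\emptyset+\delta\mathbf 1_S(i)$.

Given $S,S'$ and $K\in\{2,3\}$, let $\gamma$ follow the polygonal line through
$$0,\quad(Ke_1-\tau+p_i^S)_{i=1}^k,\quad0,\quad(-Ke_1-\tau-p_i^{S'})_{i=1}^k.$$
The first leg, the return to $0$ and the last leg each have length at most 6. Thus $\gamma$ is the primitive of an admissible control. Since $2-\frac34-1-\delta>0$, the function $\langle\gamma,b\rangle$ is nonnegative until the return to $0$ and nonpositive afterwards. By (2),
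$$\sqrt F=K+W_{S,S'},\qquad W_{S,S'}=\max\{x-\tau+H_S,\ \tau-x+H_{S'}\}.$$

Define $\Phi_{S,\tau}=W_{S,\emptyset}+W_{\emptyset,S}-W_{S,S}-W_{\emptyset,\emptyset}$. For $z\in E_i$ it vanishes if $i\notin S$. If $i\in S$ and $s=x-\tau(z)$, it equals
$$|s+\delta/2|+|s-\delta/2|-2|s|=(\delta-2|s|)_+.$$
Finally, $2W=(3+W)^2-(2+W)^2-5$, and additive constants cancel in $\Phi_{S,\tau}$. This gives both representations. □

For a finite signed measure $\mu$, or an integrable function regarded as a density, let
$$\|\mu\|_l=\sup_{S,\tau}\Big|\int\Phi_{S,\tau}\,d\mu\Big|.$$
By Lemma 10, $e(\nu)\ge\frac14\|\mathbb P-\nu\|_l$.

**Lemma 11** *There are $c=c(d)>0$ and a random continuous function $Z$ on $\Omega$ with $\int Z=0$ and $\mathbb E\|Z\|_\infty\lesssim\sqrt l$, such that for every finite signed measure $\mu$,*
$$\Pr\Big(\|Z-\mu\|_l\le c\sqrt{kv}\,\delta^{(d+3)/2}\Big)\le\exp(-cv\delta^{-d}).$$

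*Proof* For each cube $Q$ of the family, let $\chi_Q$ be the product of squared sines that forms a single bump on $Q$, extended by zero. Thus $0\le\chi_Q\le1$ and $\int\chi_Q=(\delta/2)^n$. With $R=1/(8\delta)$, define
$$Z_g(x,z)=R^{-1/2}\operatorname{Re}\sum_{j=R+1}^{2R}\sum_Qg_{jQ}\,\chi_Q(z)\,e^{2\pi\mathrm ijx}.$$
We take $Z=Z_g$, where the real and imaginary parts of the $g_{jQ}$ are independent standard Gaussians.

The integral of $Z$ vanishes. Each value $Z(\omega)$ has variance at most 1, and the Lipschitz constant of $Z$ is $O(\delta^{-3/2}\max|g_{jQ}|)$. Theorem 3(1), applied on a grid of mesh $\delta^2$ and to the coefficients, gives $\mathbb E\|Z\|_\infty\lesssim\sqrt l$.

Let $X_i(\tau,g)$ be the integral of $Z_g\cdot(\delta-2|x-\tau(z)|)_+$ over $[0,1]\times E_i$. Then
$$X_i(\tau,g)=R^{-1/2}\operatorname{Re}\sum_j\sum_{Q\subset E_i}a_jg_{jQ}\int\chi_Q(z)e^{2\pi\mathrm ij\tau(z)}dz,\tag{4}$$
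where $a_j=\int(\delta-2|s|)_+\cos(2\pi js)\,ds\in[\delta^2/4,\delta^2/2]$. Let $Y(g)$ be the mean of $\sum_i|X_i(\tau,g)|$ over $\tau\in\mathcal T$. This is a seminorm in $g$. Taking for $S$ the indices with $X_i>0$, and then those with $X_i<0$, shows that
$$Y(g)\le2\|Z_g\|_l.\tag{5}$$

On each $Q$ the phase $2\pi j\tau$ varies by at most $\pi/8$, so the integrals in (4) have modulus at least $\frac12(\delta/2)^n$. Hence $X_i$ is a centered Gaussian with variance $\gtrsim N_0\delta^{4+2n}$, and
$$\mathbb EY\gtrsim k\sqrt{N_0}\,\delta^{2+n}=\sqrt{kv}\,\delta^{(d+3)/2}.\tag{6}$$

To bound $Y$ from above, drop the real part in (4) and integrate the squared modulus over all $(\tau_0,\tau')\in[0,1]\times\mathbb R^n$. Parseval's identity in $\tau_0$ and Plancherel's identity in $\tau'$ give
$$\int_{\mathcal T}X_i^2\le\frac1R\sum_j\frac{a_j^2}{j^n}\sum_{Q\subset E_i}|g_{jQ}|^2\int\chi_Q^2\lesssim\delta^{5+2n}\sum_j\sum_{Q\subset E_i}|g_{jQ}|^2.$$
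By the Cauchy–Schwarz inequality, $Y\le\sigma|\cdot|$ with $\sigma^2\lesssim k\delta^{5+2n}$. Together with (6), this yields $(\mathbb EY)^2/\sigma^2\gtrsim v\delta^{-d}$.

If the set $\{g:\|Z_g-\mu\|_l\le\mathbb EY/8\}$ contains a point $g_0$, then (5) gives $Y(g-g_0)\le\mathbb EY/2$ on the whole set. Theorem 3(2) completes the proof. □

**Theorem 12** *Let $\theta\in[0,1]$ and $\kappa\ge0$. Suppose that for all large $l$ the map $b$ has a $2^{-l}$-separated family of size $k_l\gtrsim l^{-\kappa}2^{\theta l}$ and volume $v_l\gtrsim l^{-\kappa}$. Then there is a law $\mathbb P$, with a continuous density taking values in $[1/2,3/2]$, for which (P$_b$) satisfies*
$$e_M\gtrsim M^{-\alpha(\theta)}(\log M)^{-4-3\kappa},\qquad M\ge2.$$
*For the same law, the bound also holds with $F$ replaced by $\sqrt F$.*

*Proof* Take independent functions $Z_l$ from Lemma 11, and set
$$\rho=1+\sum_{l\ge l_0}l^{-2}Z_l.$$
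Since $\sum l^{-3/2}<\infty$, the series converges uniformly almost surely, and $\int\rho=1$. For large $l_0$ we have $\|\rho-1\|_\infty\le1/2$ with probability at least $1/2$. Put
$$\eta_l=c\,l^{-2}\sqrt{k_lv_l}\,2^{-l(d+3)/2}\gtrsim l^{-2-\kappa}2^{-ld\alpha(\theta)},\qquad M_l=\lfloor c'l^{-1-\kappa}2^{ld}\rfloor,$$
where $c'\in(0,1)$ is chosen below.

Round the coordinates and weights of each rule with $M_l$ scenarios to multiples of $2^{-4ld}$. This produces $\exp(O(lM_l))$ measures. By Lemmas 4 and 10, the functions $\Phi_{S,\tau}$ are uniformly bounded and Lipschitz. Rounding therefore moves a rule by $O(2^{-3ld})$ in $\|\cdot\|_l$. As $\alpha(\theta)<2$, this is at most $\eta_l/2$ for large $l$.

Condition on all the summands of $\rho$ except the $l$-th. By Lemma 11, the probability that some rounded measure $\tilde\nu$ satisfies $\|\rho-\tilde\nu\|_l\le\eta_l$ is at most
$$\exp\big(O(lM_l)-cv_l2^{ld}\big).$$
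For small $c'$ these bounds are summable. By the Borel–Cantelli lemma there is a realization $\rho$, with values in $[1/2,3/2]$, such that $\|\rho-\nu\|_l\ge\eta_l/2$ for all large $l$ and all rules $\nu$ with $M_l$ scenarios.

Let $\mathbb P$ have this density. Given a large $M$, take the least $l$ with $M_l\ge M$. Then $l\lesssim\log M$ and $2^{ld}\lesssim M(\log M)^{1+\kappa}$, so $\eta_l\gtrsim M^{-\alpha(\theta)}(\log M)^{-4-3\kappa}$. Lemma 10 gives both assertions for large $M$. The remaining values of $M$ are covered because $e_M$ is nonincreasing. □

## 6 Examples

### 6.1 An Integrator with Affine Gains

We take $b(z)=(1,z)$ and $m=d$. Let $\mathcal H$ be the family of functions
$$H(z)=\max_{t\in[0,1]}\{a(t)+\langle p(t),z\rangle\},\qquad z\in[0,1]^n,$$
where $(a,p):[0,1]\to\mathbb R\times\mathbb R^n$ is 1-Lipschitz and vanishes at $0$.

**Lemma 13** *With $\theta=1-2^{-n}$, we have $\log\mathcal N(\mathcal H,\varepsilon)\lesssim\varepsilon^{-\theta}|\log\varepsilon|^3$ for $\varepsilon\le1/2$.*

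*Proof* We may assume that $\varepsilon$ is a power of 2. Regard $H\in\mathcal H$ as a convex 1-Lipschitz function on $\mathbb R^n$. For $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ and $\xi\in\mathbb R^n$, let $z'$ minimize $H(z)+\frac s2|z-\xi|^2$. Then
$$\ell_{s,\xi}(z)=H(z')+s\langle\xi-z',z-z'\rangle$$
is a 1-Lipschitz affine minorant of $H$. Let $D_s$ be the closed $(\sqrt n+2)$-neighborhood of the curve $p/s$. Its volume is $O(1/s)$. On the pairs $(s,\xi)$ consider the measure $\mu$ that equals $s$ times Lebesgue measure on each $\{s\}\times D_s$. Its total mass is $O(|\log\varepsilon|)$.

Fix $z_0\in[0,1]^n$. Call $(s,\xi)$ *good* if $\ell_{s,\xi}(z_0)\ge H(z_0)-(7n+6)\varepsilon$, and let $\mu_0$ be the measure of the good pairs. We show that $\mu_0\gtrsim\varepsilon^\theta$.

*Step 1: a supply of good pairs.* Let $t_0$ attain the maximum at $z_0$. Put $\ell_0=a(t_0)+\langle p(t_0),\cdot\rangle$ and $G=H-\ell_0\ge0$. The function $G$ is 1-Lipschitz and vanishes at $z_0$. Hence
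$$K=\{z:G(z)\le\varepsilon,\ |z-z_0|\le1\}$$
contains the ball of radius $\varepsilon$ about $z_0$. Take $z_*$ and $\mathcal E$ from Theorem 2. The semiaxes of $\mathcal E$ satisfy $\varepsilon/n\le w_1\le\dots\le w_n\le1$. Let $h$ be its support function, and consider
$$\xi=z_1+\frac{p(t_0)+\zeta}s,\qquad z_1\in z_*+\tfrac12\mathcal E,\quad|\zeta|\le s,\quad h(\zeta)\le\frac\varepsilon{4n}.\tag{7}$$
Then $\xi\in D_s$, and $z'$ minimizes $G(z)-\langle\zeta,z-z_1\rangle+\frac s2|z-z_1|^2$. Comparison with $z_1$ gives
$$G(z')+\tfrac\varepsilon2|z'-z_1|^2\le\varepsilon+\langle\zeta,z'-z_1\rangle.\tag{8}$$

Let $\lambda\ge0$ be minimal with $z'-z_0\in\lambda(K-z_0)$. Since $\langle\zeta,\cdot\rangle\le\varepsilon/2$ on $K-K$, we have $\langle\zeta,z'-z_1\rangle\le(\lambda+1)\varepsilon/2$. Suppose $\lambda>4$. The point $z_0+(z'-z_0)/\lambda$ lies on $\partial K$, so either $G(z')\ge\lambda\varepsilon$, by convexity, or $|z'-z_1|\ge\lambda-1$. Both contradict (8). Thus $\langle\zeta,z'-z_1\rangle\le5\varepsilon/2$.

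The affine function $\ell=\ell_{s,\xi}-\ell_0\le G$ satisfies
$$\ell(z_1)=G(z')+s|z'-z_1|^2-\langle\zeta,z'-z_1\rangle\ge-5\varepsilon/2.$$
As $\ell\le\varepsilon$ on $z_1+\frac12\mathcal E\subset K$, we get $h(\nabla\ell)\le7\varepsilon$. Since $z_0-z_1\in(n+\frac12)\mathcal E$, it follows that $\ell(z_0)\ge-(7n+6)\varepsilon$. So every pair given by (7) is good.

*Step 2: their measure.* Put $\pi_j=w_{j+1}\cdots w_n$, with $\pi_n=1$. Taking $s=1$ and $\zeta=0$ in (7) gives $\mu_0\gtrsim\pi_0$.

For $1\le j\le n$, take the largest admissible $s\le\varepsilon/w_j$, so that $s\ge\varepsilon/(2nw_j)$. Let $\zeta$ range over the ball of radius $s/(4n)$ in the span of the first $j$ axes of $\mathcal E$. Let $z_1-z_*$ range over the section of $\frac12\mathcal E$ by the span of the other axes. Then (7) holds, and
$$\mu_0\gtrsim s\pi_j\gtrsim\varepsilon\pi_j/w_j=\varepsilon\pi_j^2/\pi_{j-1}.$$
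For a suitable constant multiple $\Lambda$ of $\mu_0/\varepsilon$, these bounds read
$$\pi_0/\Lambda\le\varepsilon,\qquad(\pi_j/\Lambda)^2\le\pi_{j-1}/\Lambda.$$
Hence $1/\Lambda=\pi_n/\Lambda\le\varepsilon^{2^{-n}}$, that is, $\mu_0\gtrsim\varepsilon^\theta$.

*Step 3: counting.* Draw $k=O(\varepsilon^{-\theta}|\log\varepsilon|^2)$ independent pairs from the normalized measure $\mu$. If the implied constant is large, then with positive probability every point of an $\varepsilon$-grid of $[0,1]^n$ receives a good pair. Keep only the minorants that are good for some grid point. They have bounded coefficients, and their maximum is within $O(\varepsilon)$ of $H$ on $[0,1]^n$. Rounding the coefficients to multiples of $\varepsilon$ leaves $\exp(O(k|\log\varepsilon|))$ possible maxima. □

**Theorem 14** *Let $d\ge2$, $b(z)=(1,z)$ and $\alpha_d=\frac12+\frac{1+2^{-d}}d$. For problem (P$_b$) and $M\ge2$:*

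1. *for every law with a bounded density, some positive rule with $M$ scenarios satisfies $e(\nu)\lesssim M^{-\alpha_d}(\log M)^{5/2}$;*
2. *there is a law, independent of $M$, with a continuous density taking values in $[1/2,3/2]$, for which $e_M\gtrsim M^{-\alpha_d}(\log M)^{-4}$.*

*Proof* Note that $\alpha_d=\alpha(\theta)$ for $\theta=1-2^{-n}$. The two inner maxima in (2) belong to $20\mathcal H$. The first part thus follows from Lemma 13 and Proposition 7.

For the second part, let $\delta$ be small and set
$$N_j=\big\lfloor(12n\delta)^{-2^{-j}}\big\rfloor,\qquad\lambda_j=2\delta N_j^2,\qquad1\le j\le n.$$
These numbers satisfy $N_1\cdots N_{j-1}N_j^2\le(12n\delta)^{-1}$. For $c\in[0,1]^n$ define $p_c$ by
$$\langle p_c,b(z)\rangle=\sum_j\lambda_j(2c_jz_j-c_j^2)=\sum_j\lambda_j\big(z_j^2-(z_j-c_j)^2\big).$$
We use the points $c$ with $c_j\in\{(i-\frac12)/N_j:1\le i\le N_j\}$. Their number $k=\prod N_j$ satisfies $\delta^{-\theta}\lesssim k\le1/\delta$. Also $|\langle p_c,b\rangle|\le\sum\lambda_j\le1$.

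The map $c\mapsto p_c$ vanishes at $0$ and is $3\lambda_j$-Lipschitz in $c_j$. Start at $0$ and visit the grid in lexicographic order. The total variation of $c_j$ is then at most $2N_1\cdots N_{j-1}$, so the polygonal line has length at most
$$12\delta\sum_jN_1\cdots N_{j-1}N_j^2\le1.$$

On the box $\{|z_j-c_j|\le1/(4N_j)\text{ for all }j\}$, changing any $c_j$ to another grid value lowers $\langle p_c,b(z)\rangle$ by at least $\lambda_j/(2N_j^2)=\delta$. The sides of these congruent boxes are at least $\delta$, so cubes of side $\delta$ fill at least a fraction $2^{-n}$ of each. We obtain a $\delta$-separated family with $v\ge4^{-n}$, and Theorem 12 applies with $\kappa=0$. □

*Remark 15* The exponent $\alpha_d$ is caused by the maximum over a continuum of times. With the cost $y(T)^2$ or $\int_0^Ty^2$, the integrand is quadratic in $\omega$, and $\binom{d+2}2$ scenarios give zero error [19]. For the Euler discretization of [2] with a fixed number $N$ of steps, the integrands form a finite-dimensional subfamily of $\mathcal F$. The proof of Proposition 7 applies to it with $\theta=0$ and $\kappa=1$, and gives the zonoid exponent $\frac12+\frac3{2d}>\alpha_d$. By (1) and Theorem 14(2), the constant in that bound cannot in general stay bounded as $N\to\infty$.

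We now turn to optimal controls. In the next result the problem is chosen after the rule, so it concerns rules built from the law alone.

**Corollary 16** *Let $\mathbb P$ be the law of Theorem 14(2), and let $\nu$ be a positive rule with $M\ge2$ scenarios. There is a problem satisfying (A.1)–(A.3), with scalar control, linear $f$ and data affine in $\omega$, such that every minimizer $\bar u$ of $J_\nu$ satisfies*
$$J(\bar u)-\min J=|\min J-\min J_\nu|\gtrsim M^{-\alpha_d}(\log M)^{-4}.$$
*The implied constant, the dimensions, the horizon and the bounds on the coefficients do not depend on $\nu$ or $M$. The Lipschitz constant of $A$ in time may depend on them.*

*Proof* By the last assertion of Theorem 12, some $W=\sqrt{F(u,\cdot)}$ from (P$_b$) satisfies
$$D:=\tfrac12\int W\,d(\mathbb P-\nu),\qquad|D|\gtrsim M^{-\alpha_d}(\log M)^{-4}.$$
By approximation we may take $u$ piecewise constant. Then (2) gives $W(\omega)=\max_t\langle\Gamma(t),(1,\omega)\rangle$ for a polygonal line $\Gamma$ in $\mathbb R^{d+1}$ of bounded length starting at $0$. Parametrize $\Gamma$ on $[0,2]$ so that it rests at $0$ during $[0,1]$ and $\dot\Gamma$ is Lipschitz and uniformly bounded. This is done by stopping at the vertices.

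Let $\beta(t)=6t(1-t)_+$ and $\bar W=\frac12\int W\,d(\mathbb P+\nu)\ge0$. Take $T=2$, $U=[0,1]$, $y(0)=0$, $f(y)=y_2$, and
$$\dot y_1=\beta u\,(1,\omega)\in\mathbb R^{d+1},\qquad\dot y_2=\bar W\beta(1-u)+\langle\dot\Gamma,y_1\rangle.$$
With $\lambda=\int\beta u\in[0,1]$, the maximum of $y_2$ is $(1-\lambda)\bar W+\lambda W(\omega)$. Hence $J=\bar W+\lambda D$ and $J_\nu=\bar W-\lambda D$. These are minimized at opposite ends of $[0,1]$, and both quantities in the statement equal $|D|$. □

### 6.2 An Integrator with Oscillating Gains

Finally, we show that the exponent in Theorem 8 is optimal for $d\ge3$.

**Theorem 17** *Let $d\ge3$ and $\eta>0$. There are a dimension $m$, a map $b$ of class $C^{d-1}$, and a law with a continuous density taking values in $[1/2,3/2]$, for which (P$_b$) satisfies*
$$e_M\gtrsim M^{-1/2-1/d-\eta},\qquad M\ge2.$$

*Proof* Fix $q\in\mathbb N$. For $l\ge l_1$, with $l_1$ large, put
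$$\delta=2^{-l},\qquad r_l=l^{-2},\qquad N=N_l=\Big\lfloor\big(r_l^{n+1}/(2nq\delta)\big)^{1/(nq+2)}\Big\rfloor\ge2.$$
Choose disjoint cubes $z^l+r_l[-1,2]^n$ inside $[0,1]^n$. Let $\psi$ be smooth, with $0\le\psi\le1$, supported in $(-1,2)^n$ and equal to 1 on $[-\frac12,\frac32]^n$. On the $l$-th cube write $\tilde z=(z-z^l)/r_l$, and define
$$b_{ij}(z)=r_l^{n+1}\psi(\tilde z)N^{-ni}\exp(2\pi\mathrm iN^i\tilde z_j),\qquad0\le i<q,\quad1\le j\le n.$$
Set $b_{ij}=0$ outside the cubes. The $l$-th piece has $C^n$ norm $O(r_l)$, so $b_{ij}\in C^n$. Identifying $\mathbb C$ with $\mathbb R^2$, let $b=(1,z,(b_{ij}))$ and $m=d+2nq$.

Fix $l$. For $c\in\{0,N^{-q},\dots,1-N^{-q}\}^n$, let $p_c$ have its first $d$ components equal to zero and its $(i,j)$ component equal to
$$\delta N^{2+ni}r_l^{-n-1}\exp(2\pi\mathrm iN^ic_j).$$
On the part of the $l$-th cube where $\psi=1$,
$$\langle p_c,b(z)\rangle=\delta N^2\sum_{i,j}\cos\big(2\pi N^i(\tilde z_j-c_j)\big).\tag{9}$$

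We first check the separation. Let $|\tilde z_j-c_j|\le N^{-q}/4$ for all $j$, and let $c'\ne c$. The number $N^i(c_j-c'_j)$ is a multiple of $N^{i-q}$, while $|N^i(\tilde z_j-c_j)|\le N^{i-q}/4$. So no term of (9) increases when $c$ is replaced by $c'$.

Choose $j$ with $c_j\ne c'_j$, and the largest $i<q$ with $N^i(c_j-c'_j)\notin\mathbb Z$. This number is then a multiple of $1/N$, so the corresponding cosine decreases by at least
$$\cos\frac{\pi}{2N}-\cos\frac{3\pi}{2N}=2\sin\frac\pi N\sin\frac\pi{2N}\ge N^{-2}.$$
Thus $\langle p_c-p_{c'},b\rangle\ge\delta$ on a cube of side $r_lN^{-q}/2$ that depends only on $c$. Since $n\ge2$, we have $N^q\le\delta^{-1/2}$, and this side exceeds $\delta$ for large $l$. Filling these cubes with cubes of side $\delta$ gives $v_l\ge(r_l/4)^n$.

We next check the length. The $i$-th block of $p_c$ has norm $\sqrt n\,\delta N^{2+ni}r_l^{-n-1}$. It depends only on $N^ic$ modulo $\mathbb Z^n$, which takes $N^{n(q-i)}$ values. The resulting partitions of the grid are nested, so we can order the grid with every class of every partition consecutive. The $i$-th block then changes at most $N^{n(q-i)}$ times, including the first step from $0$. The polygonal line therefore has length at most
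$$2\sqrt n\,q\,\delta N^{nq+2}r_l^{-n-1}\le1.$$
In particular $|p_c|\le1$, so $|\langle p_c,b\rangle|\le\sqrt{nq}\,r_{l_1}^{n+1}\le1$ everywhere.

The size $k_l=N^{nq}$ satisfies $r_l^{n+1}\delta^{-\theta}\lesssim k_l\le1/\delta$, where $\theta=nq/(nq+2)$. Theorem 12 applies with $\kappa=2d$ and
$$\alpha(\theta)=\frac12+\frac1d+\frac1{d(nq+2)}.$$
The result follows by taking $q$ large. □

*Remark 18* The control dimension in Theorem 17 grows as $\eta\to0$. For $d=2$, Theorems 8 and 14 only place the best exponent for the whole class (A.1)–(A.3) between $1$ and $9/8$. The optimal exponent for the uniform law is also left open.
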